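# Low-Precision Features for Arbitrary Kernels Need Log-Star Many Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Shift-invariant kernel matrices can be spectrally approximated by features with a constant number of bits each, however many data points there are. We ask whether this holds for every kernel, and show that it narrowly fails. For $n$ points, $2\log^* n+O(1)$ quantization levels per feature are necessary and sufficient. With $b\ge2$ bits and unlimited features, the best worst-case error is asymptotic to an explicit constant times the $2^{b-1}$-fold iterated logarithm of $n$. Thus two bits give $\ln\ln n$, and three bits give $\ln\ln\ln\ln n$. For regularization $\ln^3n\le\lambda=o(n)$, we also determine the number of $b$-bit features and the feature memory required, both with their leading constants. The lower bounds allow features and codebooks that depend arbitrarily on the data.

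## 1 INTRODUCTION

Kernel approximation replaces an $n\times n$ kernel matrix $K$ by the Gram matrix $\tilde K=\tilde Z\tilde Z^T$ of $m$ features. Zhang, May, Dao and Ré (2019) judge such an approximation by the inequalities

$$(1-\Delta_1)(K+\lambda I)\preceq\tilde K+\lambda I\preceq(1+\Delta_2)(K+\lambda I),\tag{1}$$

which control the risk of ridge regression. To save memory, they stochastically round random Fourier features (RFFs) to $b$ bits. As $m$ grows, $\Delta_1$ tends to zero and $\Delta_2$ settles on a plateau of height at most $2/(\lambda(2^b-1)^2)$. This bound does not depend on $n$.

Their argument uses the boundedness of Fourier features, which are available only for shift-invariant kernels. They report that Nyström features, which exist for every kernel, are harder to quantize because of their dynamic range. This leaves open whether the difficulty lies in the method or in the kernel. *Does every kernel matrix have low-precision features, if we may choose them in any way we like?*

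We show that no fixed precision serves all kernels. The obstruction already appears for the linear kernel on random points of a sphere. However, it can be overcome very cheaply, because each additional pair of quantization levels replaces the worst-case rounding noise by its logarithm. The levels must be spaced like a tower of exponentials, and the standard number formats are provably less efficient (Table 1).

**Table 1.** Bits per feature needed for (1) in the worst case, with $\lambda,\Delta_1,\Delta_2$ fixed and $m$ unlimited.

| Kernels | Number format | Bits per feature |
|---|---|---|
| Shift-invariant (Zhang et al., 2019) | Fixed point | $O(1)$ |
| Arbitrary (Corollary 2.1) | Fixed point | $(\frac12+o(1))\log_2\ln n$ |
| Arbitrary (Corollary 2.1) | Floating point | $\log_2\ln\ln n+O(1)$ |
| Arbitrary (Theorem 2) | Any codebook | $\log_2\log^*n+O(1)$ |

Section 2 states the results. Section 3 reduces the lower bounds to a problem about rounding one Gaussian variable, and Section 4 gives matching constructions. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the appendices.

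## 2 THE PRECISION NEEDED BY AN ARBITRARY KERNEL

A *kernel matrix* is a positive semidefinite matrix with unit diagonal. We write $\ln^{(k)}$ for the $k$-fold iterated logarithm, and $\log^*x$ for the least $k$ with $\ln^{(k)}x\le1$. The parameter $\Delta_1\in(0,1)$ is fixed throughout.

**Definition 1.** A matrix $\tilde Z\in\mathbb R^{n\times m}$ has *$q$ levels* if each column takes at most $q$ distinct values. It is a *$b$-bit* matrix if it has $2^b$ levels. It is *accurate* for $K$ if $\tilde K=\tilde Z\tilde Z^T$ satisfies (1).

Each feature may have its own codebook, and everything may depend on $K$. The definition covers rounded Fourier features, rounded Nyström features and learned codes.

### 2.1 Unlimited Features

We first find the lowest plateau that any method can guarantee.

**Theorem 1.** *Fix $b\ge2$ and $\lambda>0$. The infimum of the $\Delta_2$ for which every $n\times n$ kernel matrix has accurate $b$-bit features is*

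$$(1+o(1))\,\frac{1-\Delta_1}{\lambda}\,\ln^{(2^{b-1})}n .$$

To keep $\Delta_2$ fixed, the precision must therefore grow with $n$.

**Theorem 2.** *Fix $\lambda,\Delta_2>0$. The least $q$ for which every $n\times n$ kernel matrix has accurate $q$-level features is $q_n=2\log^*n+O(1)$. Moreover, there are absolute constants $c,C>0$ such that, if $\epsilon=\lambda\Delta_2/(1-\Delta_1)\le1$, then for all large $n$*

$$c\,\epsilon^{-1/2}-C\ \le\ q_n-2\log^*n\ \le\ C\epsilon^{-1/2}.$$

So an arbitrary kernel obeys the same inverse-square law as rounded RFFs, once $2\log^*n$ levels have been set aside for the tails.

For the number formats in Table 1, a *fixed-point* codebook is an arithmetic progression with $2^b$ terms. A *floating-point* codebook is $\{\pm s\,i\,2^j:0\le i<2^{b_1},\ 0\le j<2^{b_2}\}$, where $i,j$ are integers, $s>0$ and $b=1+b_1+b_2$. These parameters may vary between features.

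**Corollary 2.1.** *Fix $\lambda,\Delta_2>0$. The least precision that serves all $n\times n$ kernel matrices is $(\frac12+o(1))\log_2\ln n$ bits in fixed point and $\log_2\ln\ln n+O(1)$ bits in floating point.*

The obstruction also affects nonlinear kernels in common use.

**Corollary 2.2.** *Fix $\lambda,\Delta_2>0$. Let $\kappa(x^Ty)$ be a kernel on the unit sphere of every dimension, with $\kappa(1)=1$ and $\kappa(t)-\kappa(-t)=t$. In the worst case over $n$-point datasets, accurate features for this kernel need $\Theta(\log\log^*n)$ bits.*

One example is the ReLU kernel $\kappa_1(t)=\frac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)t\big)$ (Cho and Saul, 2009). Another is the normalized two-layer neural tangent kernel $\frac12\big(\kappa_1(t)+t(1-\frac1\pi\arccos t)\big)$.

### 2.2 Features Under a Memory Budget

We now let $\lambda$ grow, so that far fewer than $n$ features suffice. Write $\rho=n/\lambda$.

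**Theorem 3.** *Fix $b\ge2$ and $\Delta_2>0$, and let $\ln^3n\le\lambda=o(n)$. The least $m$ for which every $n\times n$ kernel matrix has $m$ accurate $b$-bit features is*

$$(1+o(1))\,\frac{1-\Delta_1}{\Delta_2}\,\rho\,\ln^{(2^{b-1})}\rho .$$

Zhang et al. (2019, Appendix C.1) argue that a memory budget should single out a best precision. The next theorem solves this problem in the worst case over kernels. It counts the $mb$ bits that store the features of one point.

**Theorem 4.** *Fix $\Delta_2>0$ and let $\ln^3n\le\lambda=o(n)$. The least budget on $mb$ within which every $n\times n$ kernel matrix has accurate features is*

$$(1+o(1))\,\frac{1-\Delta_1}{\Delta_1}\,\rho\,\log_2\log^*\rho .$$

*For each fixed $\delta>0$, one can take $b=\log_2\log^*\rho+O(1)$ and $m\le(1+\delta)\frac{1-\Delta_1}{\Delta_1}\rho$.*

Even real-valued features need $m\ge(1-o(1))\frac{1-\Delta_1}{\Delta_1}\rho$ in the worst case, for reasons of rank. At this precision, quantization therefore costs almost no extra features.

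## 3 A SCALAR MEASURE OF ROUNDING ERROR

### 3.1 Rounding Variance

A *codebook* is a finite set $A\subset\mathbb R$. If $t$ lies between adjacent levels $a<a'$, then unbiased stochastic rounding of $t$ to $\{a,a'\}$ has variance $v_A(t)=(t-a)(a'-t)$. For $M\ge2$, let $\mathrm{clip}_M$ be the projection onto $[-M,M]$.

**Definition 2.** A codebook $A$ *spans* $M$ if $\min A\le-M$ and $\max A\ge M$. In that case we set

$$A^M=\mathrm{clip}_M(A),\qquad w(t)=v_{A^M}(\mathrm{clip}_Mt),\qquad V(A,M)=\mathbb E\,w(g),\quad g\sim N(0,1).$$

The *tower codebook* has the $2k$ levels $\pm a_0,\dots,\pm a_{k-1}$, where $a_j^2=\ln^{(j)}(M^2)$. We write $\tau=\ln^{(k-1)}(M^2)$, so that its central cell is $[-\sqrt\tau,\sqrt\tau]$. We call a random variable $\xi$ *subgaussian* if $\mathbb P(|\xi|>t)\le2e^{-t^2/2}$ for all $t\ge0$.

**Lemma 5.**

*(a) If $\tau\ge1$, the tower codebook has $V\le\tau+2/\tau$. The non-central cells contribute at most $2/\tau$.*

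*(b) For fixed $k$ and $M\to\infty$, every $A$ that spans $M$ with $|A|\le2k$ has $V(A,M)\ge(1-o(1))\tau$.*

*(c) For each integer $h\ge2$, some codebook spanning $M$ has at most $2\log^*M+2h$ levels and satisfies $\mathbb E\,w(\xi)\le C/h^2$ for every subgaussian $\xi$.*

*(d) Suppose $A$ spans $M$ and $V=V(A,M)\le W$, where $W\ge1$. Then $A$ has at least $2\log^*M-2\log^*W-C$ levels outside $[-1,1]$ and at least $cV^{-1/2}-1$ levels inside it. If $M\ge C_W$, it meets both $(1,C_W)$ and $(-C_W,-1)$, where $C_W$ depends only on $W$.*

The proof is in Appendix B.

### 3.2 From Features to Codebooks

Accurate features need not arise by rounding anything. The next result shows that, on random data, one of them must nevertheless carry a good codebook for rounding a Gaussian.

**Proposition 6.** *Let $R\to\infty$ with $R\le n$ and $\lambda(1+\Delta_2)\le n/R$. Set $d=\lfloor\ln R/(20\ln\ln R)\rfloor$ and $M^2=d/\ln d$. Let $K$ be the Gram matrix of $n$ independent uniform points on $S^{d-1}$.*

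*With probability $1-o(1)$, the following holds for all $m$. Every accurate $\tilde Z\in\mathbb R^{n\times m}$ has a column whose set of values, after a positive rescaling, is a codebook $A$ that spans $M$ and satisfies*

$$V(A,M)\le(1+o(1))\,\frac{\lambda\Delta_2}{1-\Delta_1}\,\min\Big(1,\frac mn\Big)+o(1).$$

*The $o(1)$ terms depend only on $R$ and $\Delta_1$.*

The proof is in Appendix C. The upper inequality in (1) forces the local averages of a typical feature to be almost linear. A linear function on the sphere is nearly Gaussian and has a wide range. A feature with those local averages must fluctuate around them by at least the rounding variance.

Since $M^2=(\ln R)^{1-o(1)}$ in Proposition 6, we have

$$\ln^{(k-1)}(M^2)\sim\ln^{(k)}R\quad(k\ge2\text{ fixed}),\qquad \log^*M=\log^*R-O(1).\tag{2}$$

## 4 TOWER-CODED FEATURES

### 4.1 Method Details

The basic feature is a draw from $N(0,K)$, clipped and then stochastically rounded. This is enough when $m$ is unlimited.

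For the constant in Theorem 3, we must also control unusually noisy features and the cross term between signal and noise. Take $M^2=4\ln\rho$ and the tower codebook with $2k$ levels. Set $r=\lceil\sqrt\tau\rceil$ and $w_{\rm out}(t)=w(t)\mathbf 1\{|t|>\sqrt\tau\}$. Given an integer $p$ and a scale $\gamma$, we build $m=pr$ features as follows.

1. *Sampling.* Draw $g_1,\dots,g_p$ independently from $N(0,K)$, and write $g_{ij}$ for entry $i$ of $g_j$. Keep $j$ if $\sum_iw_{\rm out}(g_{ij})\le n$.
2. *Rounding in blocks.* For each $i$ and each kept $j$, write $\mathrm{clip}_Mg_{ij}=a+\theta(a'-a)$, with $a<a'$ adjacent levels and $\theta\in[0,1]$. Stochastically round $r\theta$ to an integer $\ell$. In a block of $r$ entries, set a uniformly random subset of $\ell$ entries to $a'$ and the others to $a$. Do this independently for all $(i,j)$.
3. *Scaling.* Let $Y\in\mathbb R^{n\times m}$ consist of these blocks, with zero blocks for discarded $j$. Output $\tilde Z=\sqrt{\gamma/m}\,Y$.

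### 4.2 Theoretical Results

The first guarantee shows that rounding variance also gives an upper bound.

**Proposition 7.** *Let $A$ span $M\ge2\sqrt{\ln n}$. Every $n\times n$ kernel matrix has features, each with values in a multiple of $A^M$, that are accurate with*

$$\Delta_2=(1+O(n^{-2}))\,\frac{1-\Delta_1}{\lambda}\Big(V(A,M)+\frac4n\Big).$$

The second counts features.

**Proposition 8.** *Fix $k\ge2$, $\Delta_2>0$ and $1-\Delta_1<\gamma<\gamma'<1$, and let $\ln^3n\le\lambda=o(n)$. With $p=\lceil\gamma'\rho\tau/(\Delta_2r)\rceil$, the output of Section 4.1 is accurate with probability $1-o(1)$, uniformly in $K$.*

The third quantizes a given feature matrix after a random rotation. It applies in particular to Nyström features, whatever their dynamic range.

**Proposition 9.** *Fix $\delta\in(0,1)$, and let $p\to\infty$ with $p\ln^2p=o(n)$. For large $n$, the following holds for every $\Phi\in\mathbb R^{n\times p}$ with rows of norm at most one. There are matrices $F$ and $\tilde Z$ with at most $(1+\delta)p$ columns such that $FF^T=\Phi\Phi^T$, the matrix $\tilde Z$ has $2\log^*p+O(1/\delta)$ levels, and $\|\tilde Z-F\|^2\le4\delta n/p$.*

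These propositions are proved in Appendix D. Appendix E deduces the results of Section 2.

## 5 RELATED WORK

**Quantized Kernel Features.** After Zhang et al. (2019), Li and Li (2021) designed Lloyd–Max quantizers for RFFs. Zhang, Kannan, Cloninger and Saab (2021) obtained spectral guarantees for noise-shaped RFFs, which are linearly condensed before inner products are taken. These works analyze particular schemes for shift-invariant kernels. Emery and Lantuéjoul (2026) characterize, by families of inequalities, the covariances of random fields with values in a given set.

**Grothendieck Inequalities.** The closest earlier result concerns one bit. Reproducing the off-diagonal entries of $K$ exactly by scaled sign vectors is the dual form of the Grothendieck inequality for the complete graph. Its constant is $O(\log n)$ (Nemirovski et al., 1999; Charikar and Wirth, 2004) and $\Omega(\log n)$ (Alon et al., 2006). See arXiv:2612.07169 for recent quantitative bounds. We claim nothing new for one bit.

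Two of our ideas come from this literature. One is truncating Gaussian projections. The other is averaging over clusters of points on a sphere to force near-linearity. Those lower bounds show that a feature must take a large value somewhere, which determines its variance when it has two symmetric levels. With more levels the large values can be rare, and Lemma 5 and Proposition 6 determine what they cost.

**Unbiased Quantization.** Rotating before quantizing is standard (Suresh et al., 2017). Ranges that grow like a tower are due to Mayekar and Tyagi (2020), and parts (a) and (c) of Lemma 5 adapt their idea. In their work $\log^*$ appears in the gap between upper and lower bounds, whereas here it is necessary. Our block rounding is a form of stratified sampling, related to the correlated quantization of Suresh et al. (2022).

## 6 CONCLUSION

Constant precision is a special property of kernels such as the shift-invariant ones. An arbitrary kernel needs $2\log^*n+O(1)$ levels, and each missing pair of levels costs one exponential. Since $\log^*n\le4$ for any real dataset, the constructions suggest that small, well-spaced codebooks can serve all kernels. Our results are asymptotic, and we have not tested this experimentally.

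The constructions use a factorization of $K$, and we have not optimized their running time. The lower bounds concern spectral approximation by features of a common precision that are used directly. They do not cover mixed precisions or features that are decoded before use.

## A NOTATION AND BACKGROUND

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\varphi$ for the standard normal density. The letters $c,C$ denote positive absolute constants that may change between uses. Clipping acts entrywise. Accuracy passes to principal submatrices of $K$ and the corresponding rows of $\tilde Z$.

We use four published tools.

**(T1)** Let $H$ have $m$ columns and independent rows of squared norm at most $L$, and suppose $\|\mathbb EH^TH\|\le\mu$. For $0<\eta\le1$,
$$\mathbb P\big(\|H\|^2\ge(1+\eta)\mu\big)\le m\,e^{-\eta^2\mu/(3L)}$$
(Tropp, 2015, Theorem 5.1.1). In particular, if $m\to\infty$ and $L\ln m=o(\mu)$, then $\|H\|^2\le(1+o(1))\mu$ with probability $1-o(1)$.

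**(T2)** Let $x$ be a centered random vector with covariance $\Sigma$, such that $\|u^Tx\|_{\psi_2}\le C\|u^Tx\|_{L^2}$ for all $u$. The second-moment matrix $\hat\Sigma$ of $p$ independent copies satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|=O\Big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/p}+\operatorname{tr}\Sigma/p\Big)$$
(Vershynin, 2018, Theorem 9.2.4).

**(T3)** For $n$ i.i.d. points in $\mathbb R^d$, the largest difference between the empirical and true measures of a halfspace has expectation at most $C\sqrt{d/n}$ (Vershynin, 2018, Theorem 8.3.23).

**(T4)** For $x$ uniform on $S^{d-1}$, the variable $\sqrt d\,x_1$ is subgaussian (Ball, 1997, Lemma 2.2). It is within $O(1/d)$ of $N(0,1)$ in total variation (Diaconis and Freedman, 1987). For $\eta\le1$, the sphere has an $\eta$-net of at most $(3/\eta)^d$ points (Vershynin, 2018, Corollary 4.2.13).

We also use three elementary facts.

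**(F1)** An $A$-valued random variable $\zeta$ with mean $t$ has variance at least $v_A(t)$. Indeed, if $a,a'$ are adjacent levels enclosing $t$, then $0\le\mathbb E(\zeta-a)(\zeta-a')=\operatorname{Var}\zeta-v_A(t)$.

**(F2)** The function $w$ of Definition 2 is $2M$-Lipschitz, vanishes outside $[-M,M]$, and is at most $v_A$ on the convex hull of $A$.

**(F3)** For subgaussian $\xi$,
$$\mathbb E(\xi-\mathrm{clip}_M\xi)^2\le\int_0^\infty4s\,e^{-(M+s)^2/2}\,ds\le4e^{-M^2/2}.$$

## B BOUNDS ON THE ROUNDING VARIANCE

**Proof of Lemma 5(a).** On the central cell, $w\le\tau$. Since $a_j=e^{a_{j+1}^2/2}$, the cell $[a_{j+1},a_j]$ contributes at most

$$a_j\int_0^\infty s\,\varphi(a_{j+1}+s)\,ds\le\frac{a_j\,\varphi(a_{j+1})}{a_{j+1}^2}=\frac1{\sqrt{2\pi}\,a_{j+1}^2}.$$

Also $a_j^2\ge e\,a_{j+1}^2$. Summing over $j$ and both signs gives at most $\sqrt{2/\pi}\cdot\frac e{e-1}\cdot\frac1\tau\le\frac2\tau$. ∎

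**Proof of Lemma 5(c).** Take the levels $\pm t_i$, where $t_i=i/(h-i)$ for $0\le i\le h-1$. Starting from $T_0=h-1$, add the levels $\pm T_{j+1}=\pm e^{T_j}$ until $M$ is spanned. This takes at most $\log^*M$ steps.

We have $t_{i+1}-t_i\le2(1+t_i)^2/h$, so $w(t)\le(1+|t|)^4/h^2$ for $|t|\le T_0$. The remaining cells contribute at most
$$\sum_jT_{j+1}^2\,\mathbb P(|\xi|>T_j)\le2\sum_je^{2T_j-T_j^2/2}.$$
This is $O(h^{-2})$ because $T_j\ge h-1+j$. ∎

For the lower bounds we may replace $A$ by $A^M$, so that its extreme levels are $\pm M$. Both bounds rest on one observation.

**Claim.** *Suppose $V(A,M)\le W$ with $W\ge1$. Let $a\in A$ satisfy $a>6e^2W$. Then the next level $a'$ below $a$ satisfies*
$$a'\ge\psi(a):=\sqrt{2\ln(a/(6W))}-2>0.$$

*Proof.* Put $s=\psi(a)$ and suppose $a'<s$. Since $s+2\le a/2$, we have $w\ge a/2$ on $[s+1,s+2]$. On that interval, $\varphi\ge\varphi(s+2)=6W/(a\sqrt{2\pi})$. Hence $V\ge3W/\sqrt{2\pi}>W$, a contradiction. ∎

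The same statement holds for negative levels, by reflection.

**Proof of Lemma 5(b).** We may assume $V\le\tau$ and apply the claim with $W=\tau$. For $j\le k-2$ we have $\ln a_j\ge\tau/2$, so $\ln(6\tau)=o(\ln a_j)$. Therefore $\psi((1-o(1))a_j)=(1-o(1))a_{j+1}$.

Descending from $a_0=M$, we find $k$ distinct levels that are at least $T=(1-o(1))\sqrt\tau$. Likewise, $k$ levels are at most $-T$. These exhaust $A$. So $w(t)\ge T^2-t^2$ for all $t$, and $V\ge T^2-1$. ∎

**Proof of Lemma 5(d).** Let $y_0=\max\{(6W)^6,e^{1728}\}$. Suppose $a\in A$ and $a^3\ge y\ge y_0$. Then $2\ln(a/(6W))\ge\ln a\ge\frac13\ln y$, so the claim gives

$$a'\ge\sqrt{(\ln y)/12}\ge(\ln y)^{1/3}>1.\tag{3}$$

Start from $a=y=M$ and repeatedly replace $(a,y)$ by $(a',\ln y)$. This can be done at least $\log^*M-\log^*y_0\ge\log^*M-\log^*W-C$ times, and each step yields a new level above $1$. If $M\ge C_W:=y_0^{1/3}$, then applying (3) to the smallest level $a\ge C_W$ gives a level in $(1,C_W)$. The negative side is symmetric.

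Finally, if $s$ levels lie in $[-1,1]$, they cut it into at most $s+1$ intervals, of lengths $\ell_i$ summing to $2$. Thus $V\ge\varphi(1)\sum_i\ell_i^3/6\ge c/(s+1)^2$. ∎

## C THE LOWER BOUND FOR ARBITRARY FEATURES

**Proof of Proposition 6.** Let $X\in\mathbb R^{n\times d}$ have the points $x_i$ as its rows, so that $K=XX^T$.

*Step 1: the data.* By (T3) and Markov's inequality, with probability $1-o(1)$ every halfspace has empirical measure within $R^{-1/3}$ of its true measure. We work on this event.

For a unit vector $u$, the cap $\{x:u^Tx\ge1/2\}$ has Euclidean radius one. By the net bound in (T4), its measure is at least $3^{-d}=R^{-o(1)}$. Hence, for every unit $u$, the vector $t=\sqrt d\,Xu$ has two properties.

- (i) The empirical distribution function of its entries is uniformly within $O(1/d)$ of the standard normal one.
- (ii) At least $nR^{-1/10}$ entries are at least $\sqrt d/2$, and at least $nR^{-1/10}$ are at most $-\sqrt d/2$.

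By (i), at least a quarter of the entries have $|t_i|\ge1$. Thus $X^TX\succeq\frac n{4d}I$.

*Step 2: the linear parts.* Write the columns of $\tilde Z$ as
$$z_j=\alpha_j\sqrt d\,Xu_j+y_j,\qquad\alpha_j\ge0,\quad\|u_j\|=1,\quad X^Ty_j=0.$$
Compressing the upper inequality in (1) to $\ker X^T$ gives

$$\sum_jy_jy_j^T\preceq\lambda\Delta_2I,\qquad\text{and hence}\qquad\sum_j\|y_j\|^2\le\lambda\Delta_2\min(m,n).\tag{4}$$

The lower inequality gives $\tilde K\succeq(1-\Delta_1)XX^T-\lambda I$. Multiply by $(X^TX)^{-1}X^T$ on the left and by its transpose on the right. Taking traces and dividing by $d$, we get

$$\sum_j\alpha_j^2\ge1-\Delta_1-\frac{4d\lambda}n\ge1-\Delta_1-\frac{4d}R.\tag{5}$$

*Step 3: local averages.* Use a $d^{-2}$-net to partition the sphere into at most $(3d^2)^d\le R^{1/5}$ cells of diameter at most $2d^{-2}$. Let $\Pi$ replace each entry of a vector in $\mathbb R^n$ by the average over the data points in the same cell. This is an orthogonal projection of rank at most $R^{1/5}$. So (4) gives
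$$\sum_j\|\Pi y_j\|^2\le\lambda\Delta_2R^{1/5}\le nR^{-4/5}.$$

Call $j$ *good* if $\alpha_j>0$ and $\|\Pi y_j\|^2\le nR^{-2/5}\alpha_j^2$. The other indices contribute at most $R^{-2/5}$ to $\sum_j\alpha_j^2$. By (4) and (5), some good $j$ satisfies

$$\sigma^2:=\frac{\|y_j\|^2}{n\alpha_j^2}\le(1+o(1))\,\frac{\lambda\Delta_2}{1-\Delta_1}\min\Big(1,\frac mn\Big).$$

Divide this column by $\alpha_j$ and write it as $z=t+y$, with $t=\sqrt d\,Xu_j$. Let $A$ be its set of values. Then

$$\|\Pi t-t\|_\infty\le2d^{-3/2},\qquad\|\Pi y\|^2\le nR^{-2/5},\qquad\|y\|^2=n\sigma^2.\tag{6}$$

*Step 4: the codebook.* At most $nR^{-2/5}$ entries of $\Pi y$ exceed one in absolute value. By (ii) and (6), some entry of $\Pi z$ is therefore at least $\sqrt d/2-2\ge M$, and some entry is at most $-M$. These entries are averages of elements of $A$, so $A$ spans $M$.

Apply (F1) within each cell, and then (F2) and (6):

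$$\frac1n\|z-\Pi z\|^2\ge\frac1n\sum_iw\big((\Pi z)_i\big)\ge\frac1n\sum_iw(t_i)-2M\big(2d^{-3/2}+R^{-1/5}\big).$$

Since $\int|w'|\le4M^2$, integration by parts and (i) give $\frac1n\sum_iw(t_i)\ge V(A,M)-O(M^2/d)$. All these error terms are $o(1)$.

On the other hand, (6) gives $n^{-1/2}\|z-\Pi z\|\le\sigma+2d^{-3/2}$. Hence $V(A,M)\le(1+o(1))\sigma^2+o(1)$. ∎

## D GUARANTEES FOR THE CONSTRUCTIONS

**Proof of Proposition 7.** Let $g\sim N(0,K)$ and $f=\mathrm{clip}_Mg$. Set
$$\beta=\mathbb E\,g_1f_1=\mathbb P(|g_1|\le M)\ge1-2n^{-2}.$$
The residual $y=f-\beta g$ is uncorrelated with $g$, because $\mathbb E\,g_iy_l=K_{il}\,\mathbb E\,g_ly_l=0$. Since $\beta g_i$ is the best approximation of $f_i$ by a multiple of $g_i$, (F3) gives $\mathbb E\|y\|^2\le\mathbb E\|f-g\|^2\le4/n$.

Round the entries of $f$ to $A^M$, stochastically and independently, to obtain $z$. Then $\mathbb Ezz^T=\beta^2K+\mathbb Eyy^T+V(A,M)I$, so

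$$K\preceq\beta^{-2}\,\mathbb Ezz^T\preceq K+\beta^{-2}\big(V(A,M)+4/n\big)I.$$

The vector $z$ has finitely many possible values. Take one column for each, multiplied by $\sqrt{1-\Delta_1}/\beta$ and by the square root of its probability. The resulting matrix satisfies (1) with the stated $\Delta_2$. ∎

**Proof of Proposition 8.** We will use the relations
$$\tau\to\infty,\qquad\tau\le4\ln\rho,\qquad p\asymp\rho\sqrt\tau,\qquad m\sim\gamma'\rho\tau/\Delta_2,\qquad n\ge\rho\ln^3\rho.$$
Let $G$ and $F$ have columns $g_j$ and $\mathrm{clip}_Mg_j$ for kept $j$, and zero columns otherwise. Let $\bar Y\in\mathbb R^{n\times p}$ hold the block means of $Y$. Let $D\in\mathbb R^{n\times m}$ hold the deviations from those means. Each block of $D$ sums to zero, so

$$\tilde K=\frac\gamma p\,\bar Y\bar Y^T+\frac\gamma m\,DD^T.\tag{7}$$

Put $B=(K+\lambda I)^{-1/2}$. The norm estimates below hold with probability $1-o(1)$.

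*Step 1: the signal.* By Lemma 5(a) and Markov's inequality, a column is discarded with probability at most $2/\tau$. Each column of $BG$ has a symmetric distribution. By Cauchy–Schwarz and the Gaussian fourth moment, its covariance $\Sigma$ satisfies
$$\big(1-\sqrt{6/\tau}\big)BKB\preceq\Sigma\preceq BKB\preceq I.$$
Discarding cannot increase $\psi_2$ norms, so (T2) applies. Since $\operatorname{tr}\Sigma\le\rho=o(p)$, we get $\|B(GG^T/p-K)B\|=o(1)$.

*Step 2: the block means.* By (F3), $\mathbb E\|F-G\|_F^2/p\le4n\rho^{-2}=o(\lambda)$.

Now condition on $g_1,\dots,g_p$. The entries of $H=\bar Y-F$ are independent and centered, and they vanish in discarded columns. Consider a kept column. If $|g_{ij}|\le\sqrt\tau$, the block mean is a stochastic rounding with step $2\sqrt\tau/r$, so its variance is at most $\tau/r^2\le1$. Otherwise it is an average of variables of variance $w_{\rm out}(g_{ij})$, so its variance is at most that value.

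Hence $\|\mathbb EH^TH\|\le2n$. The rows of $H$ have squared norm at most $4pM^2$, and $pM^2\ln p=O(\rho\ln^{5/2}\rho)=o(n)$. By (T1), $\|H\|^2/p\le3n/p=o(\lambda)$.

Since $\|B\|^2\le1/\lambda$, it follows that $\|B(\bar Y-G)\|/\sqrt p=o(1)$. Together with Step 1, this gives

$$\big\|B(\bar Y\bar Y^T/p-K)B\big\|=o(1).\tag{8}$$

*Step 3: the deviations.* Under the same conditioning, the blocks of $D$ are independent. Each is exchangeable and sums to zero. It is therefore centered, and its covariance is a multiple of the projection onto $\mathbf 1^\perp\subset\mathbb R^r$.

Each entry in a kept block $(i,j)$ of $Y$ has variance $w(g_{ij})$, so this covariance has trace at most $r\,w(g_{ij})$. For kept $j$ we have $\sum_iw(g_{ij})\le(\tau+1)n$. Thus
$$\|\mathbb ED^TD\|\le\frac r{r-1}(\tau+1)n=(1+o(1))\,\tau n.$$
The rows of $D$ have squared norm at most $mM^2$, and $mM^2\ln m=O(\rho\tau\ln^2\rho)=o(\tau n)$. By (T1),

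$$\frac\gamma m\|D\|^2\le\Big(\frac\gamma{\gamma'}+o(1)\Big)\Delta_2\lambda.\tag{9}$$

Combining (7), (8) and (9), and using $\gamma<1$, we obtain
$$(\gamma-o(1))(K+\lambda I)\preceq\tilde K+\lambda I\preceq\Big(1+\frac\gamma{\gamma'}\Delta_2+o(1)\Big)(K+\lambda I).$$
This implies (1) for large $n$. ∎

**Proof of Proposition 9.** Let $U$ be a uniformly random orthogonal $p\times p$ matrix, and put $\Xi=\sqrt p\,\Phi U$. Its entries are subgaussian by (T4). Take $M=2\sqrt{\ln p}$ and the codebook $A$ of Lemma 5(c), with $h=O(1/\delta)$ chosen so that $\mathbb E\,w(\Xi_{ij})\le\delta^2/3$. Put $s_j=\frac1n\sum_iw(\Xi_{ij})$. By (F3) and Markov's inequality, we can fix $U$ such that
$$\sum_js_j\le\delta^2p,\qquad\|\Xi-\mathrm{clip}_M\Xi\|_F^2\le12n/p.$$

Form $F$ by repeating column $j$ of $\Xi$ exactly $r_j=1+\lfloor s_j/\delta\rfloor$ times and scaling each copy by $(pr_j)^{-1/2}$. Then $FF^T=\Phi\Phi^T$ and $\sum_jr_j\le(1+\delta)p$. Form $\tilde Z$ in the same way, but before scaling, clip every entry and round it to $A^M$, stochastically and independently.

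The clipping error has squared Frobenius norm at most $12n/p^2$. The rounding error $H$ has independent centered entries, and its rows have squared norm at most $4M^2$. The matrix $\mathbb EH^TH$ is diagonal, with entries $ns_j/(pr_j)\le\delta n/p$. Since $M^2\ln p=o(n/p)$, (T1) gives $\|H\|^2\le2\delta n/p$ with positive probability. The triangle inequality completes the proof. ∎

## E PROOFS OF THE MAIN RESULTS

In the proofs of Theorems 1 and 3 we put $k=2^{b-1}\ge2$.

**Proof of Theorem 1.** For the upper bound, apply Proposition 7 to the tower codebook with $M^2=4\ln n$. Lemma 5(a) gives $V\le(1+o(1))\ln^{(k)}n$.

For the lower bound, we may assume $\Delta_2\le\ln n$. Proposition 6 with $R=\sqrt n$, Lemma 5(b) and (2) give $\lambda\Delta_2/(1-\Delta_1)\ge(1-o(1))\ln^{(k)}n$. ∎

**Proof of Theorem 2.** Let $\epsilon=\lambda\Delta_2/(1-\Delta_1)$. For the upper bound, use Proposition 7 with $M^2=4\ln n$ and Lemma 5(c) with $h=1+\lceil C\epsilon^{-1/2}\rceil$, so that $V\le\epsilon/2$.

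For the lower bound, Proposition 6 with $R=\sqrt n$ gives a codebook with $V\le2\epsilon$ for large $n$. Apply Lemma 5(d) with $W=2\max(1,\epsilon)$. Add the levels inside and outside $[-1,1]$, and use (2). ∎

**Proof of Corollary 2.1.** The codebook in the preceding lower bound spans $M=(\ln n)^{1/2-o(1)}$ and meets both $(1,C_W)$ and $(-C_W,-1)$. Both formats are closed under positive rescaling.

A progression containing this codebook has step at most $2C_W$, so $2^b\ge M/C_W$. In a floating-point codebook, the ratio of two positive levels is at most $2^{b_1+2^{b_2}}\le2^{2^b}$, so $2^b\ge\log_2(M/C_W)$. These are the claimed lower bounds.

For the upper bounds we use Proposition 7. The progression from $-M$ to $M=2\sqrt{\ln n}$ has $V\le M^2/(2^b-1)^2$, so $b=\frac12\log_2\ln n+O(1)$ suffices.

In floating point, take $s=2^{-b_1}$ and the least $b_2$ with $2^{b_2}\ge2+\log_2(2\sqrt{\ln n})$. The largest level $M$ is then at least $2\sqrt{\ln n}$. The gap containing $t$ has length at most $2^{-b_1}\max(1,4|t|)$. Hence $V=O(4^{-b_1})$, and a constant $b_1$ suffices. ∎

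**Proof of Corollary 2.2.** The upper bound follows from Theorem 2. For the lower bound we may assume that $n$ is even. Take $n/2$ points $x_i$ from the lower bound in Theorem 2, followed by their antipodes. Let $K$ be their kernel matrix under $\kappa$.

The matrix $S=2^{-1/2}[\,I\ \ {-I}\,]$ satisfies $SS^T=I$ and $(SKS^T)_{il}=x_i^Tx_l$. If $\tilde Z$ has $q$ levels and is accurate for $K$, then $S\tilde Z$ has $q^2$ levels and is accurate for the linear kernel. Thus $q^2\ge2\log^*n-O(1)$. ∎

**Proof of Theorem 3.** The upper bound is Proposition 8, since $\tau\sim\ln^{(k)}\rho$ and $\gamma'$ can be arbitrarily close to $1-\Delta_1$.

For the lower bound, apply Proposition 6 with $R=\rho/(1+\Delta_2)$. Lemma 5(b) and (2) give
$$\frac{\Delta_2}{1-\Delta_1}\cdot\frac m\rho\ge(1-o(1))\ln^{(k)}\rho.\qquad∎$$

**Proof of Theorem 4.** For the upper bound, fix $0<\Delta<\Delta_1$ and put $p=\lceil(1-\Delta)\rho/\Delta\rceil$. Let $\Phi\Phi^T$ be the best rank-$p$ approximation of $K$. The rows of $\Phi$ have norm at most one. The omitted eigenvalues are at most $n/p\le\Delta\lambda/(1-\Delta)$, so
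$$(1-\Delta)(K+\lambda I)\preceq\Phi\Phi^T+\lambda I\preceq K+\lambda I.$$

Proposition 9 applies because $\lambda\ge\ln^3n$. With $B=(K+\lambda I)^{-1/2}$, it gives $\|BF\|\le1$ and $\|B(\tilde Z-F)\|^2\le4\delta\rho/p=O(\delta)$. Hence $\|B(\tilde K-\Phi\Phi^T)B\|=O(\sqrt\delta)$, and $\tilde Z$ is accurate for small fixed $\delta$. It has at most $(1+\delta)p$ columns and $\log_2\log^*\rho+O(1)$ bits. Now take $\Delta$ close to $\Delta_1$.

For the lower bound, fix $\delta\in(0,1)$ and take $K=K_1\oplus K_2$. Here $K_1$ is a matrix satisfying the conclusion of Proposition 6 on $\lceil\delta n\rceil$ points, with $R=\delta\rho/(1+\Delta_2)$. The matrix $K_2$ consists of as many all-ones blocks of size $\lfloor\Delta_1\lambda/(1-\Delta_1)\rfloor+1$ as fit, padded by an identity matrix.

Each all-ones block supplies an eigenvalue larger than $\Delta_1\lambda/(1-\Delta_1)$. By (1), $\tilde K$ is positive definite on the span of the corresponding eigenvectors. This is the rank bound of Zhang et al. (2019), and it gives
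$$m\ge(1-\delta-o(1))\,\frac{1-\Delta_1}{\Delta_1}\,\rho.$$

If $m>\rho\log^*\rho$, then $mb$ already exceeds the claimed budget. Otherwise, Proposition 6 applied to the rows belonging to $K_1$ gives a codebook with $V=O(\log^*\rho)$. By Lemma 5(d) and (2),
$$2^b\ge2\log^*\rho-2\log^*\log^*\rho-O(1).$$
Thus $b\ge(1-o(1))\log_2\log^*\rho$. Multiplying the bounds on $m$ and $b$ and letting $\delta\to0$ completes the proof. ∎
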